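\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\K}{\mathcal K}
\newcommand{\Tabs}{T_{\mathrm{abs}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Extremization, Consensus Time and Metastability\\
in Stochastic Nearest Neighbor Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Nearest Neighbor Influence Model (NNIM) of Papachristou and Fotakis, $n$ users hold $d$ binary interests. In every round, each user copies each interest from a random one of her $k$ nearest neighbors. The model has so far been studied through a deterministic averaging approximation. We analyze the stochastic process itself and find different behavior.

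Suppose that $n/k\ll d\ll k$, with polylogarithmic gaps, and that the initial mean vectors satisfy explicit size, bias and separation conditions. Then, with high probability, users first join more extreme communities within a bounded number of rounds. Each surviving community next follows an explicit differential equation to unanimity on the majority vector of its mean. We determine the final vector of every user, and the absorption time up to a factor $1+o(1)$. For one community this time has order $\sqrt{d/\log(n/k)}$. In this regime, homophily and unbiased copying can completely polarize a moderate population, and $n^{1/2+o(1)}$ ordinary users can overturn the leaning of all the others.

We also show that for $k\ge5$ and $n\ge k^2$ some initial states need $e^{\Omega(d/k)}/k^2$ rounds to be absorbed. For fixed $k\ge5$, the worst-case expected time is $2^{\Theta(d)}$, uniformly in $n\ge k^2$.
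\end{abstract}

\begin{flushright}\small
\emph{``\dots what on earth one must assume in order to generate\\
the bimodal outcome of community cleavage studies.''}\\
R.~P.~Abelson, 1964
\end{flushright}

\section{Introduction}

An old question about social influence is how it can make a population more extreme \cite{abelson}. Repeated averaging cannot do so, because opinions never leave their initial convex hull. This remains true under \emph{homophily}, where agents average only over those who resemble them \cite{hk}. Models of polarization therefore usually add another ingredient, such as repulsion or biased assimilation \cite{dgl}.

Papachristou and Fotakis \cite{pf} proposed a model with no such ingredient. In their \emph{Nearest Neighbor Influence Model} (NNIM), each user holds a binary vector of interests and resamples it from the average of her $k$ nearest neighbors in Hamming distance. They want the long-run state of this process, which serves as a prediction of the users' interests. To estimate it, they replace the random vectors by their means and run deterministic nearest neighbor averaging. Their analysis and experiments concern this mean-field recursion. They leave open where the stochastic process ends, how long it takes, and whether the recursion describes it.

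\smallskip\noindent\textbf{Approach and Contribution.}
We answer these questions for $n/k\ll d\ll k$ and for initial data whose leading communities are large, biased in every coordinate, and stay well separated (Theorem~\ref{thm:main}). The process has two time scales.

In a bounded number of rounds, users move to the communities whose mean vectors have the largest \emph{inner product} with their own. A moderate community can vanish in one round, however large it is. Afterwards, the mean $g\in[-1,1]^d$ of each surviving community obeys
\[
 \frac{dg_i}{dt}=\iota\,\frac{g_i(1-g_i^2)}{\sqrt{d-\|g\|_2^2}},
\]
where $\iota$ is an explicit function of the size of the community relative to $k$. The solution reaches a vertex of the cube in finite time. We prove that the community becomes exactly unanimous at this vertex, and at this time up to a factor $1+o(1)$. The mean-field recursion, in contrast, never moves a community of $k$ or more users.

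The cause is that users who happen to agree with their community's majority are slightly closer to everybody in it, so they are copied more often. Although copying is unbiased, the choice of neighbors acts as a selection pressure of order $d^{-1/2}$, up to a logarithmic factor, on every coordinate.

At the technical level, the neighbor graph is rebuilt from all coordinates in every round, and we must control it for about $\sqrt d$ rounds. Our main lemma shows that the offspring distributions in a community have a common center, up to an explicit individual term, with an error that does not depend on the errors of earlier rounds. This controls the process until users disagree on only polylogarithmically many coordinates. A combinatorial argument then removes the remaining disagreements.

Finally, fast absorption can fail when $d\gg k$. For every $k\ge5$ and $n\ge k^2$ we construct states that survive for $e^{\Omega(d/k)}/k^2$ rounds. For fixed $k$, the exponential order in $d$ is tight (Theorem~\ref{thm:worst}).

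\subsection{Related Work}

\textbf{Nearest neighbor opinion dynamics} have been analyzed for real-valued opinions updated by averaging. Rossi and Frasca \cite{rf} prove consensus for $n<2k$ under random asynchronous updates, and exhibit equilibria that are not clustered. Continuous-time results cover small groups and the case of one neighbor \cite{cfr,cfpr}. The convergence claim of \cite{pf} is also about averaging, and we do not use it. We know of no earlier theorem on the limit or the absorption time of the stochastic NNIM.

\textbf{Polarization without repulsion} was obtained by Dandekar, Goel and Lee \cite{dgl} from biased assimilation. They also show that DeGroot averaging does not polarize, even on homophilous networks. The closest idea to ours is due to M\"as and Flache \cite{mf}, who showed by simulation and experiment that homophily combined with the exchange of arguments can polarize a group. Related copying models are those of Axelrod \cite{axelrod} and of Higgs and Derrida \cite{hd}. We prove an effect of the M\"as--Flache type for NNIM and compute its speed.

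\textbf{Hubness} is the tendency of central points of high-dimensional data to appear in many neighbor lists \cite{rni}. Both of our time scales are driven by it. The fast one resembles the formation of leaders in hardmax attention dynamics \cite{afz}.

\textbf{Truncation selection} is the source of the constant $\iota$, which is the selection intensity of quantitative genetics \cite{kc}. M\"uhlenbein and Schlierkamp-Voosen \cite{ms} used it, with a normal approximation, to predict convergence times of order $\sqrt d/\iota$ for genetic algorithms. Rigorous bounds for a related algorithm appear in \cite{witt}. Those works have one external fitness function and one pool of parents. In NNIM, every user selects her own pool by her own random criterion. Our slow states use the balance between drift and migration in Wright's island model \cite{wright}, in an arrangement inspired by the non-clustered equilibria of \cite{rf}.

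\section{The Nearest Neighbor Influence Model}

The users are $1,\dots,n$, and $2\le k\le n$. We encode interests by $\pm1$. At time $t$, user $u$ has a \emph{profile} $b_u^t\in[-1,1]^d$. She draws a vector $X_u^t\in\{\pm1\}^d$ with mean $b_u^t$. Given the past, all $nd$ coordinates are drawn independently. The set $\K^t(u)$ consists of $u$ and the $k-1$ other users whose vectors are closest to $X_u^t$ in Hamming distance. Ties go to the smaller index. The next profile is
\begin{equation}\label{eq:nnim}
 b_u^{t+1}=\frac1k\sum_{v\in\K^t(u)}X_v^t .
\end{equation}
In \cite{pf}, the initial profile $b_u^0$ is the average label vector of the influencers whom $u$ follows.

A user is \emph{frozen} if at least $k-1$ others hold her vector. A frozen user stays frozen and keeps her vector. The \emph{absorption time} $\Tabs$ is the first time at which all users are frozen.

We write $\odot$ for the coordinatewise product, and put
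\[
 \ell=\ln n,\qquad L=\ell^{120},\qquad \sigma(m)=\sqrt{d-\|m\|_2^2}.
\]
The standard normal density and distribution function are $\varphi$ and $\Phi$.

\subsection{Model Inference through Inner Products}

The mean-field recursion of \cite{pf} replaces each profile by the average of the $k$ profiles nearest to it. The following simple observation, valid for all profiles, shows that the process ranks neighbors differently.

\begin{proposition}\label{prop:ip}
Given the profiles $b=b^t$, the following hold with probability $1-O(n^{-10})$, for all users $u\ne v$:
\[
 \bigl|\ip{X_u^t}{X_v^t}-\ip{b_u}{b_v}\bigr|\le5\sqrt{d\ell},
 \qquad
 \Bigl\|b_u^{t+1}-\frac1k\sum_{v'\in\K^t(u)}b_{v'}\Bigr\|_2\le2\sqrt{d/k+11\ell}.
\]
\end{proposition}

The Hamming distance equals $(d-\ip{X_u}{X_v})/2$. So for large $k$ and $d\gg\ell$, a user approximately averages the profiles that have the largest inner product with her own.

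\smallskip\noindent\textbf{The Fast Phase.}
Put $c_u^0=b_u^0$. Let $c_u^{t+1}$ be the vector in $\{c_1^t,\dots,c_n^t\}$ whose inner product with $c_u^t$ is largest. For $\gamma\in(0,1)$, we call the initial data \emph{$\gamma$-separated} if, for all $t$ and $u$, the maximizer $m=c_u^{t+1}$ satisfies:
\begin{itemize}
\item[(S1)] $\ip{c_u^t}{m}\ge\ip{c_u^t}{c_v^t}+\gamma d$ whenever $c_v^t\ne m$;
\item[(S2)] at least $2k$ users $v$ have $c_v^t=m$;
\item[(S3)] $|m_i|\ge\gamma$ for all $i$, and $\sigma(m)^2\ge\gamma d$.
\end{itemize}
The number of distinct profiles is unrestricted. Conditions (S2) and (S3) concern only profiles that somebody moves to or keeps.

By (S1), a change of profile increases $\|c_u^t\|_2^2$ by at least $2\gamma d$. The set of available profiles only shrinks, so a user who keeps her profile once keeps it forever. Hence $c^t$ is constant from time $t_0=\lceil1/(2\gamma)\rceil$ on. We call the profiles present at that time \emph{survivors}. The \emph{community} of a survivor $a$ is $G_a=\{u:c_u^{t_0}=a\}$. It has at least $2k$ members, and $a$ satisfies (S3).

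\smallskip\noindent\textbf{The Slow Phase.}
For $0<\alpha\le1/2$ let $\iota(\alpha)=\varphi(\Phi^{-1}(\alpha))/\alpha$, which has order $\sqrt{\ln(1/\alpha)}$. For a survivor $a$, put $\iota_a=\iota(k/|G_a|)$, and let $g_a$ solve
\begin{equation}\label{eq:ode}
 \frac{dg_i}{dt}=\iota_a\,\frac{g_i(1-g_i^2)}{\sigma(g)},\qquad g(0)=a .
\end{equation}
The change of time $d\tau=\iota_a\,dt/\sigma(g)$ decouples the coordinates. It shows that $g_a$ reaches $\sign(a)$ at time
\begin{equation}\label{eq:T}
 T_a=\frac1{\iota_a}\int_0^\infty
 \Bigl(\sum_{i=1}^d\frac{1-a_i^2}{1-a_i^2+a_i^2e^{2\tau}}\Bigr)^{1/2}d\tau
 =\Theta\bigl(\sqrt d/\iota_a\bigr).
\end{equation}
We set $g_a(t)=\sign(a)$ for $t\ge T_a$. As the curves move, one community could come to prefer another. Let $t_*$ be the first time at which
\[
 \ip{g_a(t)}{g_a(t)-g_{a'}(t)}\le\gamma d/2
\]
for two distinct survivors $a,a'$. Let $t_*=\infty$ if this never happens, as is always the case with one survivor. All of these quantities are deterministic functions of the initial profiles.

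\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$. Let $L\le d\le k/L$, and let the initial data be $\gamma$-separated. The following hold with probability $1-O(n^{-5})$, with constants that depend only on $\gamma$.
\begin{enumerate}
\item[(i)] For all $u$ and all $t\le t_0$, we have $\|b_u^t-c_u^t\|_\infty=O(\sqrt{\ell/d})$.
\item[(ii)] For every survivor $a$, every $u\in G_a$, and $t_0\le t\le\min\{t_*,\,(1-1/\ell)\min_{a'}T_{a'}\}$,
\[
 \|b_u^t-g_a(t)\|_\infty=O(\ell^{-2}).
\]
\item[(iii)] Suppose also that $d\ge Ln/k$ and $t_*=\infty$. Then the estimate in (ii) holds for all $t\ge t_0$. Every user of $G_a$ is absorbed at exactly $\sign(a)$, and
\[
 \Tabs=\bigl(1+O(\ell^{-2})\bigr)\max_aT_a .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{The Worst Case.}
For arbitrary initial states, absorption can be far slower.

\begin{theorem}\label{thm:worst}
Let $k\ge5$ and $n\ge k^2$. There are initial vectors $X_u^0$ from which
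\[
 \Pr\Bigl[\Tabs\ge\Bigl\lfloor\frac{e^{d/(512k)}}{4k^2}\Bigr\rfloor\Bigr]\ge\frac12 .
\]
For all $n\ge k\ge2$ and all initial states, $\E\,\Tabs\le k^2\,2^d\,k^{k^2d}$. Hence, for fixed $k\ge5$, the worst-case expected absorption time is $2^{\Theta(d)}$ as $d\to\infty$, uniformly in $n\ge k^2$.
\end{theorem}

All proofs are in Appendix~\ref{app}.

\section{Examples}

We assume $Ln/k\le d\le k/L$ and $k\le n/2$ throughout this section. Each conclusion holds with probability $1-O(n^{-5})$.

\begin{itemize}
\item \emph{One community.} Suppose that all users start with the same profile $a$, where $|a_i|=\theta$ for a fixed $\theta\in(0,1)$. They reach consensus on $\sign(a)$, and \eqref{eq:T} gives
\[
 \Tabs=(1+o(1))\,\frac{\arcosh(1/\theta)}{\iota(k/n)}\,\sqrt d .
\]
If neighbors were drawn uniformly at random, each population mean would be a martingale, and the favored value of a coordinate would win with probability $(1+\theta)/2$. With nearest neighbors, it wins in all $d$ coordinates at once.

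\item \emph{Polarization.} Suppose that $b_u^0=\theta_u\mathbf 1$, where $\theta_u$ ranges over a fixed finite subset of $(-1,1)\setminus\{0\}$ that contains both signs. Suppose that its largest and smallest values are each held by at least $2k$ users. The values may be arbitrarily small, and their distribution may be bell shaped. The two extreme profiles survive, and $t_*=\infty$ for small enough $\gamma$. Every user ends at $\sign(\theta_u)\mathbf 1$.

\item \emph{A sublinear dominating set.} Give $2k$ users the profile $a=0.9\cdot\mathbf 1$. Give the others the profile $a'$ that equals $1/2$ on $1\%$ of the coordinates and $-1/1000$ on the rest. Then $\ip{a'}{a}\ge\|a'\|_2^2+d/1000$, so the data are $10^{-3}$-separated and $a$ is the only survivor. In the first round, all users take their other neighbors from the small group. In the end, everybody holds $\mathbf 1$. With $d\asymp\sqrt n$ and $k\asymp L\sqrt n$, a group of $n^{1/2+o(1)}$ users, who follow the same rule as the rest, reverses the leaning of all the others on $99\%$ of the coordinates.
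\end{itemize}

In all three examples, the mean-field recursion leaves every profile held by $k$ or more users unchanged.

\section{Discussion \& Conclusion}

Under the assumptions of Theorem~\ref{thm:main}(iii), the long-run inference problem for NNIM has an explicit solution: follow maximal inner products until they stabilize, then round each coordinate to its sign. Nearest neighbor averaging may still be a useful predictor, as the experiments of \cite{pf} suggest. In this regime, however, it does not approximate the generative model.

Several cases remain open. We do not analyze mergers after $t_*$, or survivors with unbiased coordinates. For $d<Ln/k$ we follow the process until the first community is almost unanimous, but do not identify the absorbing state. This includes the choice $k=\lceil\sqrt n\rceil$ of \cite{pf}. Theorem~\ref{thm:main} is asymptotic, and the exponent $120$ has not been optimized. Finally, our two theorems lie on opposite sides of $d\approx k$, but we have not proved a worst-case threshold there. That would require fast absorption from every state when $d\ll k$.

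\appendix
\section{Theoretical Properties of NNIM}\label{app}

We write \emph{w.h.p.} for conditional probability $1-O(n^{-10})$, given the current profiles. In vector identities, $O(\cdot)$ refers to the maximum norm. From Lemma~\ref{lem:llt} to the end of the proof of Theorem~\ref{thm:main}, we assume that $L\le d\le k/L$ and that $n$ is large in terms of $\gamma$.

\smallskip\noindent\textbf{Proof of Proposition~\ref{prop:ip}.}
The inner product $\ip{X_u}{X_v}$ is a sum of $d$ independent signs. The first bound is Hoeffding's inequality with a union bound over pairs.

For a fixed set $S$ of $k$ users, let $Z=\sum_{v\in S}(X_v-b_v)$. Its coordinates are independent and satisfy $\E e^{\lambda Z_i}\le e^{k\lambda^2/2}$. Hence $\E e^{Z_i^2/(4k)}\le\sqrt2$, and
\[
 \Pr\bigl[\|Z\|_2^2>4k(d+(k+10)\ell)\bigr]\le n^{-k-10}.
\]
A union bound over the at most $n^k$ sets $S$ gives the second bound. \qed

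\smallskip\noindent\textbf{Normal Approximation.}
We use Platonov's local limit theorem (see \cite{pitman}). It states that a sum $S$ of independent Bernoulli variables, with mean $\mu$ and variance $V>0$, satisfies
\begin{equation}\label{eq:platonov}
 \sup_{j\in\mathbb Z}\Bigl|\sqrt V\Pr[S=j]-\varphi\Bigl(\frac{j-\mu}{\sqrt V}\Bigr)\Bigr|\le\frac C{\sqrt V}
\end{equation}
for an absolute constant $C$. The standard tilting argument turns this into a relative estimate.

\begin{lemma}\label{lem:llt}
If $\ell^{20}\le V\le n$ and $y=\mu+z\sqrt V$ with $|z|\le5\ell$, then
\[
 \Pr[S=\lfloor y\rfloor]=\frac{\varphi(z)}{\sqrt V}\bigl(1+O(\ell^3/\sqrt V)\bigr),\qquad
 \Pr[S\le y]=\Phi(z)\bigl(1+O(\ell^3/\sqrt V)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\psi(s)=\ln\E e^{sS}$. Since $|\psi'''|\le\psi''$, we have $\psi''(s)=Ve^{O(|s|)}$. Take an integer $j=\mu+z_j\sqrt V$ with $|z_j|\le16\ell$, and choose $s$ with $\psi'(s)=j$. Then
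\[
 s=\frac{z_j}{\sqrt V}\bigl(1+O(\ell/\sqrt V)\bigr),\qquad
 \psi(s)-sj=-z_j^2/2+O(\ell^3/\sqrt V).
\]
Under the law tilted by $e^{sS}$, the variable $S$ is again a sum of independent Bernoulli variables, with mean $j$ and variance $\psi''(s)$. By \eqref{eq:platonov}, its tilted probability of equaling $j$ is $(2\pi V)^{-1/2}(1+O(\ell/\sqrt V))$. Multiplying by $e^{\psi(s)-sj}$ gives the first estimate.

For the second, sum over $\mu-15\ell\sqrt V\le j\le y$. By Bernstein's inequality, the omitted tail is at most $e^{-100\ell^2}\le\Phi(-5\ell)/n$.
\end{proof}

\noindent\textbf{One Round in a Community.}
For $m\in[-1,1]^d$, write $h_i=1-m_i^2$, $\sigma=\sigma(m)$ and $w=\sigma/d$. Note that $dw=\sigma$ and $\sigma w\le1$. A set $G$ of $N\ge2k$ users is \emph{tight around $m$} if
\begin{equation}\label{eq:tight}
 \sigma\ge\ell^{12},\qquad \max_ih_i\le2\gamma^{-3}\sigma w,\qquad
 \|b_v-m\|_\infty\le\ell w\quad(v\in G).
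\end{equation}
For any user $u$, in $G$ or not, let $b_u^+$ be the average of $X_u$ and the vectors of the $k-1$ users of $G\setminus\{u\}$ nearest to her.

\begin{lemma}[One Round]\label{lem:round}
Let $G$ be tight around $m$, and let $\mathcal C$ be the convex hull of $\{b_v:v\in G\}$. There are $\tilde m\in\mathcal C$ and $\kappa\in[0,3\sqrt\ell]$, determined by $m$ and the profiles, such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] For every user $u$, the vector $b_u^+$ is within $O(\sqrt\ell\,w)$ of $\mathcal C$ in the maximum norm.
\item[(b)] For every $u\in G$, we have $b_u^+=\tilde m+(\kappa/\sigma)\,h\odot X_u+O(\ell^{-8}w)$.
\item[(c)] If $|\ip m{b_v-m}|\le\ell^{-7}\sigma$ for all $v\in G$, then
\[
 \tilde m=\frac1N\sum_{v\in G}b_v+O(\ell^{-5}w),\qquad \kappa=\iota(k/N)+O(\ell^{-6}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u$ and condition on $X_u=x$. For $v\in G\setminus\{u\}$, the Hamming distances $S_v$ from $X_v$ to $x$ are independent sums of independent Bernoulli variables, with
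\[
 \E S_v=\tfrac12\bigl(d-\ip x{b_v}\bigr),\qquad
 \operatorname{Var}S_v=\tfrac14\sigma(b_v)^2=\tfrac14\sigma^2\bigl(1+O(\ell/\sigma)\bigr).
\]

\emph{Step 1: thresholds.}
Users are ranked by the key $S_v+v/(n+1)$. For each of the at most $n(d+1)$ possible keys $\theta$, let $I_v$ indicate that the key of $v$ is at most $\theta$, and let $P_v=\E I_v$. Call $\theta$ \emph{admissible} if $|\sum_vP_v-k|\le C\sqrt{k\ell}$, for a large absolute constant $C$. By Bernstein's inequality and a union bound over $\theta$, the $(k-1)$-st smallest key is admissible, except with probability $O(n^{-11})$. It therefore suffices to prove our estimates for all admissible $\theta$ simultaneously.

For such a $\theta$, put
\[
 \zeta=\frac{2\theta-d+\ip xm}\sigma,\qquad \beta_v^x=\frac{\ip x{b_v-m}}\sigma .
\]
Then $|\beta_v^x|\le\ell$. The standardized threshold for $S_v$ is $(\zeta+\beta_v^x+O(1/\sigma))(1+O(\ell/\sigma))$. If $|\zeta|>2\ell$, then either all $P_v\le n^{-2}$ or all $P_v\ge1-o(1)$. Both contradict admissibility, because $N\ge2k$. So $|\zeta|\le2\ell$. In this range the logarithmic derivatives of $\varphi$ and $\Phi$ are $O(\ell)$. Lemma~\ref{lem:llt} and the bound $\sqrt{\ell/k}\le1/\sigma$ give
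\begin{equation}\label{eq:weights}
 P_v=\Phi(\zeta+\beta_v^x)\bigl(1+O(\ell^3/\sigma)\bigr),\qquad
 \sum_{v\in G}\Phi(\zeta+\beta_v^x)=k\bigl(1+O(\ell^3/\sigma)\bigr).
\end{equation}
Since $\varphi\le(1+2\sqrt\ell)\Phi+n^{-2}$ on $\mathbb R$, we also have
\begin{equation}\label{eq:phi}
 \frac1k\sum_{v\in G}\varphi(\zeta+\beta_v^x)\le3\sqrt\ell .
\end{equation}

\emph{Step 2: the selected average.}
Let $S_v^{(i)}$ be the distance with coordinate $i$ omitted. Conditioning on $X_{v,i}$ and applying Lemma~\ref{lem:llt} to $S_v^{(i)}$ gives
\begin{align*}
 \operatorname{Cov}(I_v,X_{v,i})
 &=\tfrac12x_i(1-b_{v,i}^2)\Pr\bigl[S_v^{(i)}=\lfloor\theta-v/(n+1)\rfloor\bigr]\\
 &=\varphi(\zeta+\beta_v^x)\bigl(x_ih_i/\sigma+O(\ell^3w/\sigma)\bigr).
\end{align*}
Here we used $1-b_{v,i}^2=h_i+O(\ell w)$ and $h_i=O(\sigma w)$.

The same lemma gives $\Pr[I_v=1\mid X_{v,i}]\le2P_v$. Also $\E(X_{v,i}-m_i)^2=O(\sigma w)$. Hence the independent bounded variables $I_v(X_{v,i}-m_i)$ have total second moment $O(k\sigma w)$. By Bernstein's inequality, except with probability $O(n^{-11})$, their sum is within
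\[
 O\bigl(\sqrt{k\sigma w\ell}+\ell\bigr)=O\bigl(kw\sqrt{d\ell/k}\bigr)=O(k\ell^{-8}w)
\]
of its mean, for all $i$ and all admissible $\theta$. The user's own vector contributes $O(1/k)=O(w/L)$ to $b_u^+-m$. Since $\ell^4/\sigma\le\ell^{-8}$, we obtain, at the realized threshold,
\begin{equation}\label{eq:master}
 b_u^+-m=\frac1k\sum_{v\in G}\Phi(\zeta+\beta_v^x)(b_v-m)
 +\frac{h\odot x}{k\sigma}\sum_{v\in G}\varphi(\zeta+\beta_v^x)+O(\ell^{-8}w).
\end{equation}
With \eqref{eq:weights}, \eqref{eq:phi} and a union bound over $u$, this proves (a).

\emph{Step 3: the weights hardly depend on $u$.}
Let $u\in G$ and $\beta_v=\ip m{b_v-m}/\sigma$. We have $|\ip{b_u-m}{b_v-m}|\le d\ell^2w^2\le\ell^2$. Since $\|b_v-m\|_2\le\ell$, Hoeffding's inequality gives $\ip{X_u-b_u}{b_v-m}=O(\ell^{3/2})$ for all $u,v\in G$, w.h.p. So $\beta_v^x=\beta_v+O(\ell^2/\sigma)$. Therefore \eqref{eq:weights} and \eqref{eq:master} remain valid with $\beta_v$ in place of $\beta_v^x$.

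Define $\zeta_*$ by $\sum_{v\in G}\Phi(\zeta_*+\beta_v)=k$. As before, $|\zeta_*|\le2\ell$. All the differences $\Phi(\zeta+\beta_v)-\Phi(\zeta_*+\beta_v)$ have the same sign, so
\[
 \sum_{v\in G}\bigl|\Phi(\zeta+\beta_v)-\Phi(\zeta_*+\beta_v)\bigr|=O(k\ell^3/\sigma).
\]
The corresponding sum for $\varphi$ is $O(k\ell^4/\sigma)$, because $\varphi'(z)=-z\Phi'(z)$. We may thus replace $\zeta$ by $\zeta_*$ in \eqref{eq:master}. This proves (b), with
\[
 \tilde m=\frac1k\sum_{v\in G}\Phi(\zeta_*+\beta_v)\,b_v,\qquad
 \kappa=\frac1k\sum_{v\in G}\varphi(\zeta_*+\beta_v).
\]
The bound on $\kappa$ follows as in \eqref{eq:phi}.

For (c), let $z=\Phi^{-1}(k/N)$, so that $|z|\le\sqrt{2\ell}$. The hypothesis gives $|\zeta_*+\beta_v-z|\le2\ell^{-7}$ for all $v$. The values of $\Phi$ and $\varphi$ in the last display are therefore $k/N$ and $\varphi(z)$, up to factors $1+O(\ell^{-13/2})$. Both claims follow.
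\end{proof}

\noindent\textbf{Following the Differential Equation.}
We say that a community evolves \emph{in isolation} if its members look for neighbors only among themselves.

\begin{lemma}[Slow Phase]\label{lem:slow}
Let $G_a$ be tight around $a$ at time $t_0$, and let it evolve in isolation from then on. With probability $1-O(n^{-9})$, there is a stopping time $t_1=(1+O(\ell^{-2}))T_a$ such that, for all $u\in G_a$,
\begin{gather*}
 \|b_u^t-g_a(t)\|_\infty=O(\ell^{-2})\qquad(t_0\le t\le t_1),\\
 \|b_u^{t_1}-\sign(a)\|_\infty\le\ell^{25}/d,\qquad \sigma(b_u^{t_1})>0 .
\end{gather*}
\end{lemma}

\begin{proof}
Let $m^{t_0}=a$. For $t>t_0$, let $m^t$ be the average profile of $G_a$. Write $\sigma_t,w_t,h^t$ for the associated quantities. Let $t_1$ be the first time at which $\sigma_t<\ell^{12}$.

\emph{Step 1: the community stays homogeneous.}
Suppose that $G_a$ is tight around $m^t$. W.h.p., the average of its vectors $X_u^t$ is $m^t+O(\ell w_t+\sqrt{\ell/k})$. Averaging Lemma~\ref{lem:round}(b) over $u$ gives
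\begin{align}
 m^{t+1}&=\tilde m+(\kappa/\sigma_t)\,h^t\odot m^t+O(\ell^{-8}w_t),\label{eq:center}\\
 b_u^{t+1}-m^{t+1}&=(\kappa/\sigma_t)\,h^t\odot(X_u^t-m^t)+O(\ell^{-8}w_t).\label{eq:dev}
\end{align}
In particular, $m^{t+1}-m^t=O(\ell w_t)$, and so $\sigma_{t+1}=\sigma_t(1+O(\ell/\sigma_t))$. The right side of \eqref{eq:dev} is $O(\sqrt\ell\,w_t)$. Hence the third condition of \eqref{eq:tight} holds at time $t+1$.

Since $\|h^t\|_2\le\sigma_t$, Hoeffding's inequality and tightness give, w.h.p.,
\[
 \ip{m^t\odot h^t}{X_u^t-m^t}=O\bigl(\sqrt\ell\,\sigma_t+\ell w_t\sigma_t^2\bigr)=O(\ell\sigma_t).
\]
Take the inner product of \eqref{eq:dev} with $m^{t+1}=m^t+O(\ell w_t)$. This yields
\[
 \ip{m^{t+1}}{b_u^{t+1}-m^{t+1}}=O(\ell^2+\ell^{-8}\sigma_t).
\]
So the hypothesis of Lemma~\ref{lem:round}(c) holds at time $t+1$, whether or not it held at time $t$. As long as tightness persists, \eqref{eq:center} therefore becomes
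\begin{equation}\label{eq:euler}
 m_i^{t+1}=m_i^t+\rho_tf(m_i^t)+O(\ell^{-5}w_t)\qquad(t>t_0),
\end{equation}
where $f(y)=y(1-y^2)$ and $\rho_t=\iota_a/\sigma_t$. The first round gives $m^{t_0+1}=a+O(\ell/\sqrt d)$.

\emph{Step 2: the center follows the flow.}
Let $y(\tau)$ solve $y_i'=f(y_i)$ with $y(0)=a$, and let $s(\tau)=\sigma(y(\tau))$. By the explicit solution and (S3),
\begin{equation}\label{eq:flow}
 1-y_i(\tau)^2=\frac{1-a_i^2}{1-a_i^2+a_i^2e^{2\tau}}\le\gamma^{-2}e^{-2\tau},
 \qquad s(\tau)^2\ge\gamma de^{-2\tau}.
\end{equation}
Define a random clock by $\tau_{t_0+1}=0$ and $\tau_{t+1}=\tau_t+\rho_t$. Put
\[
 E_t=e^{2\tau_t}\|m^t-y(\tau_t)\|_\infty .
\]
We prove by induction that $E_t\le\ell^{-2}$ for $t_0<t\le t_1$.

Suppose that this holds up to some $t<t_1$. Then \eqref{eq:flow} gives $\sigma_t=s(\tau_t)(1+O(\ell^{-2}))$ and the second condition of \eqref{eq:tight}. So $G_a$ is tight around $m^t$, and \eqref{eq:euler} applies. We also have $w_t=O(\rho_te^{-2\tau_t})$, $\rho_t\le\ell^{-11}$ and $\tau_{t+1}\le\ell$.

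Between $m_i^t$ and $y_i(\tau_t)$, the map $y\mapsto y+\rho_tf(y)$ has derivative
\[
 1-2\rho_t+3\rho_t(1-y^2)=1-2\rho_t+O(\rho_te^{-2\tau_t}).
\]
Moreover, $y_i(\tau_{t+1})=y_i(\tau_t)+\rho_tf(y_i(\tau_t))+O(\rho_t^2e^{-2\tau_t})$. Since $e^{2\rho}(1-2\rho)\le1$, it follows that
\[
 E_{t+1}\le\bigl(1+O(\rho_te^{-2\tau_t})\bigr)E_t+O(\ell^{-5}\rho_t).
\]
Summed over the rounds so far, $\sum\rho_je^{-2\tau_j}=O(1)$ and $\sum\rho_j\le\ell$. Hence $E_{t+1}=O(\ell^{-4})$, which closes the induction.

\emph{Step 3: the clock.}
For $t_0<t<t_1$,
\[
 \frac1{\iota_a}\int_{\tau_t}^{\tau_{t+1}}s(\tau)\,d\tau=1+O(\ell^{-2}).
\]
By \eqref{eq:flow}, the integral of $s$ beyond $\tau_{t_1}$ is $O(\ell^{12})$. Since $T_a=\iota_a^{-1}\int_0^\infty s\ge\ell^{59}$, we get $t_1=(1+O(\ell^{-2}))T_a$. In particular, fewer than $n$ rounds occur, which gives the probability bound.

Likewise, $y(\tau_t)=g_a(t')$ with $t'=t+O(\ell^{-2}T_a)$. By \eqref{eq:ode} and \eqref{eq:flow}, the curve $g_a$ is $O(1/T_a)$-Lipschitz in the maximum norm. This proves the first estimate. At time $t_1$ we have $\ell^{12}/2\le\sigma_{t_1}<\ell^{12}$. So all profiles are within $O(\ell^{24}/d)$ of $\sign(a)$, and $\sigma(b_u^{t_1})^2=\sigma_{t_1}^2+O(\ell\sigma_{t_1})>0$.
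\end{proof}

\noindent\textbf{Exact Unanimity.}
The normal approximation is no longer accurate enough after $t_1$. From then on we use the fact that disagreements are rare and widely scattered.

\begin{lemma}[Extinction]\label{lem:end}
Let $d\ge Ln/k$. Let a set $G$ of $N\ge2k$ users evolve in isolation, starting from profiles within $q=\ell^{25}/d$ of a vertex $z\in\{\pm1\}^d$ in the maximum norm. With probability $1-O(n^{-9})$, all of them hold $z$ after $\ell^{26}$ rounds, and their profiles stay within $\ell^{-2}$ of $z$ throughout.
\end{lemma}

\begin{proof}
Put $R=4\ell^{25}$ and $\eta=\ell^{-40}$. Our assumptions give $16R^2qN/k\le\eta$ and $kq\ge\ell^{145}$. In a given round, let $Y_v$ be the set of coordinates where $X_v$ differs from $z$. Call the round \emph{sparse} if every $|Y_v|\le R$ and every coordinate lies in at most $4Nq$ of the sets. Let $K_*$ consist of the $k$ users with the smallest keys $|Y_v|+v/(n+1)$. Let $\pi_i$ be the fraction of $v\in K_*$ with $i\in Y_v$. Primes will refer to the next round.

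\emph{Step 1: all users copy almost the same pool.}
Suppose that $v\notin K_*\cup\{u\}$ and $Y_v\cap Y_u=\emptyset$. Then $u$ ranks every other member of $K_*$ before $v$, so $v\notin\K(u)$. The probability $p_{u,i}$ that $i\in Y_u'$ therefore satisfies
\[
 p_{u,i}\le\pi_i+r_{u,i},\qquad
 r_{u,i}=\frac1k\,\#\{v:i\in Y_v,\ Y_v\cap Y_u\ne\emptyset\}.
\]
In a sparse round, each set meets at most $4NqR$ of the sets. Counting gives
\begin{equation}\label{eq:sparse}
 p_{u,i}\le\eta,\qquad \sum_ir_{u,i}\le\eta,\qquad
 \sum_ur_{u,i}\le\frac{\eta Nq}R,\qquad \|p_u-\pi\|_1\le\eta .
\end{equation}

\emph{Step 2: disagreements stay scattered.}
We claim that every round $j=0,1,\dots,\lfloor\ell^{26}\rfloor$ is sparse and has
\[
 \max_i\pi_i\le\bigl(1+8(j+1)\eta\bigr)q\le2q .
\]
Assume this for one round. By \eqref{eq:sparse}, $\sum_ip_{u,i}\le3\ell^{25}$ and $\sum_up_{u,i}\le3Nq$. By Chernoff's bound, the next round is sparse w.h.p.

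For a threshold $\theta$, let $P_v$ be the probability that the next key of $v$ is at most $\theta$. As in Lemma~\ref{lem:round}, w.h.p.\ the realized threshold satisfies $\sum_vP_v\le(1+\eta)k$. Fix any $\theta$ with this property. If $\theta<1$, only empty sets are selected, and $\pi'=0$.

Suppose that $\theta\ge1$, and let $J=\lfloor\theta\rfloor$ and $W_v=|Y_v'|$. Then
\[
 \Pr[W_v\le J-1]\le P_v\le\Pr[W_v\le J]\le(1+R)\Pr[W_v\le J-1].
\]
The last inequality holds because $\Pr[W_v=J]\le\Pr[W_v=J-1]\sum_ip_{v,i}/(1-p_{v,i})$.

For any other user $u$, we can raise the probabilities of $v$ to $\max(p_{u,i},p_{v,i})$ by adding independent extra elements to $Y_v'$. By \eqref{eq:sparse}, nothing is added with probability at least $1-4\eta$. So $\Pr[W_u\le J-1]\ge\frac12\Pr[W_v\le J-1]$. Consequently $P_v\le2(1+R)P_u$ for all $u,v$, and hence $P_v\le5Rk/N$.

Being selected is a decreasing function of $Y_v'$. The expected number of selected users whose set contains $i$ is therefore at most
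\[
 \sum_vP_v\,p_{v,i}\le(1+\eta)k\pi_i+5\eta kq .
\]
By Chernoff's bound, w.h.p.\ the actual number exceeds this by at most $\eta kq$, for all $i$ and all such $\theta$. Thus $\pi_i'\le\pi_i+8\eta q$, as required. Round $0$ is handled by the same Chernoff bounds. There all probabilities are at most $q$, so no bound on the individual $P_v$ is needed.

\emph{Step 3: disagreements die out.}
Let $\mu=\sum_i\pi_i\le2\ell^{25}$ be the average size of the sets in $K_*$. Each $W_v$ has mean within $\eta$ of $\mu$. By Le Cam's inequality \cite{lecam}, its total variation distance from the Poisson law with the same mean is at most $\sum_ip_{v,i}^2\le\eta R=o(1)$.

If $\mu\ge1/2$, then every atom of $W_v$ has mass at most $0.7$. For $u\ne v$ this gives $\E|W_u-W_v|\ge0.3$, and so
\[
 \E\min(W_u,W_v)\le\mu+\eta-0.15 .
\]
Fix $k$ disjoint pairs of users. The next value $\mu'$ is at most the average of their $k$ minima. Hoeffding's inequality, applied to the minima truncated at $R$, gives $\mu'\le\mu-0.1$ w.h.p.

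After at most $20\ell^{25}$ rounds we therefore have $\mu<1/2$. Then $\Pr[W_v=0]\ge0.59$, so w.h.p.\ at least $N/2\ge k$ users draw $z$ and are frozen. From then on $\pi=0$, and everybody who draws $z$ is frozen. By \eqref{eq:sparse}, after a sparse round each remaining user fails to draw $z$ with probability at most $\eta$. The probability that somebody fails in $\lceil\ell\rceil$ further sparse rounds is at most $n\eta^\ell\le n^{-10}$. The claim about the profiles follows from $p_{u,i}\le\eta$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
We prove (i) by induction on $t\le t_0$. It is trivial for $t=0$. Assume it at time $t$. Fix $u$, and let $m=c_u^{t+1}$ and $G=\{v:c_v^t=m\}$. By (S2), (S3) and the induction hypothesis, $G$ is tight around $m$, with $w=\Theta(d^{-1/2})$. By (S1) and Proposition~\ref{prop:ip}, w.h.p.\ $u$ ranks all of $G\setminus\{u\}$ before every other user. So $b_u^{t+1}=b_u^+$. By Lemma~\ref{lem:round}(a), the maximal error grows by $O(\sqrt{\ell/d})$. Since $t_0$ depends only on $\gamma$, this proves (i). It also shows that each $G_a$ is tight around $a$ at time $t_0$.

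Now let all communities evolve in isolation from time $t_0$, using the same randomness as the true process. Apply Lemma~\ref{lem:slow} to each of them. In case (iii), follow it by Lemma~\ref{lem:end}. Apply Proposition~\ref{prop:ip} in each of the first $n$ rounds. The total failure probability is $O(n^{-5})$.

The isolated process satisfies the estimate of (ii) up to time $(1-1/\ell)\min_aT_a$. In case (iii), it satisfies it at all times, since $g_a(t)=\sign(a)+O(\ell^{-2})$ after that community's time $t_1$. Whenever the estimate holds and $t\le t_*$, we have
\[
 \ip{X_u^t}{X_v^t}-\ip{X_u^t}{X_{v'}^t}\ge\gamma d/2-o(d)>0
\]
for distinct $u,v\in G_a$ and every $v'\notin G_a$. So the nearest neighbors of each user lie in her own community. By induction, the true and isolated processes coincide over the stated range of times. This proves (ii).

In case (iii), the community $G_a$ is frozen at $\sign(a)$ by time $t_1+\ell^{26}=(1+O(\ell^{-2}))T_a$. It is not frozen before $t_1$, because its profiles at time $t_1$ are not vertices. This proves (iii). \qed

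\smallskip\noindent\textbf{Proof of Theorem~\ref{thm:worst}.}
\emph{Lower bound.}
Let $j=\max\{1,\lfloor\sqrt k/3\rfloor\}$ and $f=k-j$. We use $f$ \emph{free} users. Each free user $u$ has her own \emph{anchor} $Z_u\in\{\pm1\}^d$, a vector held by $k$ frozen users. This takes $(k+1)f<k^2$ users. All remaining users hold the first anchor.

Choose the anchors independently and uniformly. Consider the auxiliary chain in which each free user $u$ always copies from the same $k$ users: the $f$ free users and $j$ holders of $Z_u$. Traced backward in time, each copied entry almost surely reaches an anchor. Running the chain from time $-\infty$ therefore defines a stationary process whose $d$ coordinates are independent and identically distributed.

Consider one coordinate. By symmetry, the entry of a uniformly random free user comes from a uniformly random anchor. Conditioning on the last copying step gives, for free users $u\ne v$,
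\[
 \E[X_{u,i}Z_{u,i}]=\frac{j+1}k,\qquad \E[X_{u,i}Z_{v,i}]=\frac1k .
\]
Let $S=\E[X_{u,i}X_{v,i}]$. Summing over the $k^2$ pairs of users from whom $u$ and $v$ can copy, stationarity gives $k^2S=f+f(f-1)S+2j$. Hence
\[
 S=\frac{k+j}{(2j+1)k-j(j+1)} .
\]
We claim that both $S-(j+1)/k$ and $j/k$ are at least $1/(8\sqrt k)$. For $5\le k\le8$ we have $j=1$, and
\[
 S-\frac2k=\frac{(k-1)(k-4)}{k(3k-2)}\ge\frac4{65},
\]
which suffices. For $k\ge9$ we have $\sqrt k/6\le j\le\sqrt k/3$. Then $S\ge1/(3j)\ge1/\sqrt k$, $(j+1)/k\le2/(3\sqrt k)$ and $j/k\ge1/(6\sqrt k)$. This proves the claim.

At any fixed time, consider the fewer than $2k^2$ inequalities
\begin{equation}\label{eq:keep}
 \ip{X_u}{X_v}>\ip{X_u}{Z_u}>\ip{X_u}{Z_v}\qquad(u\ne v\text{ free}).
\end{equation}
Each difference is a sum of $d$ independent terms in $[-2,2]$, with mean at least $1/(8\sqrt k)$. By Hoeffding's inequality, each inequality fails with probability at most $e^{-d/(512k)}$. So with probability at least $1/2$, all of them hold in each of the first $\lfloor e^{d/(512k)}/(4k^2)\rfloor$ rounds.

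While \eqref{eq:keep} holds, the true neighbors of $u$ are the free users and $j$ holders of $Z_u$. The true process can thus be coupled to agree with the auxiliary chain. Also $X_u\ne Z_u$, by the first inequality, so $u$ is not frozen. Averaging over the random initial state gives a deterministic one with the required property.

\emph{Upper bound.}
Let $u$ be a user who is not frozen, and let $B$ be the set of users who hold her vector. Then $|B|\le k-1$. Let $v$ be the first user outside $B$ in her ranking. This user belongs to the neighborhood of every member of $B$, and to her own. With probability at least $k^{-kd}$, all users in $B\cup\{v\}$ copy the whole vector of $v$. The set of users who share the vector of $u$ then grows.

Repeating this, $u$ becomes frozen within $k$ rounds with probability at least $k^{-k^2d}$, from any state. Her expected freezing time is thus at most $k\cdot k^{k^2d}$. Initially at most $k2^d$ users are not frozen, and summing over them gives the bound. \qed

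\end{document}
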